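# The Number of Valid Cuts Needed in Semidefinite Relaxations for Verifying Single-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming (SDP) verifier DeepSDP can be strengthened by one valid cut for each pair of ReLU neurons. We ask how many of these cuts are needed. Consider a single-layer network with $n$ neurons and a weight matrix of rank $r$, an ellipsoidal or rectangular input set, and one output half-space. For $0<\varepsilon\le1$, we prove that whatever all cuts certify at radius $\rho$ is certified at radius $\rho/(1+\varepsilon)$ by $n+O(r\min\{r,\varepsilon^{-2}\})$ of them. The constant is absolute, and the selected cuts depend on the instance. For Euclidean balls, $r\ge10^4$ and $\varepsilon\le10^{-2}$, we prove a lower bound of the same form, on networks for which the relaxation with all cuts is exact. If one set of cuts must serve all half-spaces, or if there are two hidden layers, then quadratically many cuts can be necessary for any fixed $\varepsilon$.

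**Key words.** Neural network, Safety verification, Semidefinite relaxation, Valid cuts, Spectral sparsification.

**MSC Classification.** 90C20, 90C22, 68T07.

## 1 Introduction

Safety verification asks whether a neural network (NN) maps a given set of inputs into a given set of safe outputs. For the ReLU function $\phi(t)=\max\{0,t\}$, this question can be written as a quadratically constrained quadratic program (QCQP). Raghunathan et al. [14] introduced its SDP relaxation, and DeepSDP of Fazlyab et al. [7] works with the dual.

We mainly consider single-layer NNs

$$f(x)=\phi(Wx+b),\qquad W\in\mathbb R^{n\times n_0},\quad b\in\mathbb R^n, \tag{1}$$

where $\phi$ acts elementwise. Besides the constraints for individual neurons, DeepSDP contains the *valid cuts*

$$\big(\phi(z_i)-\phi(z_j)\big)\big(\phi(z_i)-\phi(z_j)-(z_i-z_j)\big)\le0,\qquad 1\le i<j\le n, \tag{2}$$

where $z=Wx+b$. They raise the number of dual variables from linear to quadratic in $n$.

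Zhang [17] studied exactness of the relaxation through collinearity of Gram vectors. Azuma, Kim and Yamashita [1, 2] applied this approach to DeepSDP. The talk [1] includes valid cuts in the QCQP, and then asserts that the relaxation is exact without them for every single-layer NN on a Euclidean ball. The cuts would then never be needed. That assertion fails as stated (Example 2.2), which leads to our question: *how many of the cuts (2) are needed to obtain the strength of all of them?*

Previous work on cuts has mostly sought stronger families [4, 13, 18]. We are not aware of a guarantee for a subquadratic subset of (2). Günlük et al. [8] count the linear cuts that reproduce an SDP bound, which is a different problem. De Carli Silva et al. [6] sparsify solutions of SDPs whose constraint matrices are positive semidefinite, whereas the matrices in (2) are indefinite.

Call a set of cuts *$\varepsilon$-sufficient* if its bound at radius $\rho/(1+\varepsilon)$ is at least as good as the bound from all cuts at radius $\rho$. Let $\kappa(n,r,\varepsilon)$ be the worst-case size of a smallest such set, over all NNs (1) with $\operatorname{rank}W\le r$, all Euclidean balls and all half-spaces. Our main result is that

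$$n+10^{-4}\,r\min\{r,\varepsilon^{-2}\}\ \le\ \kappa(n,r,\varepsilon)\ \le\ n+2000\,r\min\{r,\varepsilon^{-2}\} \tag{3}$$

for $10^4\le r\le n$ and $0\le\varepsilon\le10^{-2}$. The upper bound holds for all $r\ge1$ and $\varepsilon\le1$, and also for ellipsoids and rectangles. Thus a linear number of cuts gives any fixed accuracy, while exactness can require $\Omega(n^2)$ cuts. The upper bound is an existence result: its proof starts from a dual solution with all cuts. We have not optimized the constants.

The upper bound builds on spectral sparsification, in particular the barrier function of Batson et al. [3] and the partial coloring scheme of Reis and Rothvoss [15]. Jambulapati et al. [9] and Lau et al. [11] showed how to preserve linear equations in this scheme. Our second-order estimate is modeled on [11]. Those methods use a subspace whose dimension is proportional to the number of terms, and would give a constant multiple of $n$ in (3). We remove this requirement by using John's ellipsoid. The lower bound is of Alon–Boppana type, as in [16], and adapts the vector construction of Carlson et al. [5].

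Section 2 formulates the relaxation. Sections 3 and 4 prove the two sides of (3). Section 5 treats several half-spaces and two hidden layers, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $e^i$ for the $i$th unit vector and $\odot$ for the Hadamard product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. A set $E$ of cuts is identified with a graph on the neurons. We set $0^{-2}=\infty$.

### 2.2 QCQP formulation

Absorbing the center of the input set into $b$, we take

$$\mathcal X_\rho=\{x \mid x^{\mathrm T}P_kx\le\rho^2,\ k=1,\dots,K\},\qquad P_k\succeq O,\quad \textstyle\sum_kP_k\succ O.$$

This covers ellipsoids ($K=1$) and rectangles ($P_k=e^k(e^k)^{\mathrm T}$). The half-space $\{y\mid c^{\mathrm T}y\ge d\}$ contains $f(\mathcal X_\rho)$ if and only if $d\le d^*(\rho)$, where

$$d^*(\rho)=\min\{c^{\mathrm T}y \mid x\in\mathcal X_\rho,\ z=Wx+b,\ y\ge0,\ y\ge z,\ y\odot(y-z)\le0\}.$$

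Complementarity is imposed as an inequality throughout, as in the primal and dual SDPs of [1]. Let $d_E(\rho)$ be the optimal value of the SDP relaxation of this QCQP with the cuts in $E$ added. Let $d_{\rm all}(\rho)$ be the value with all cuts. Then $d_E\le d_{\rm all}\le d^*$.

For given $W,b,c,\rho$ and $\varepsilon\ge0$, the set $E$ is **$\varepsilon$-sufficient** if

$$d_E\big(\rho/(1+\varepsilon)\big)\ \ge\ d_{\rm all}(\rho).$$

### 2.3 Gram matrix representation

Following [17, 1], represent the constant $1$, the inputs $x_j$ and the outputs $y_i$ by a unit vector $e$ and vectors $u^j$ and $v^i$ in a Euclidean space of arbitrary dimension. Put

$$z^i=\textstyle\sum_jW_{ij}u^j+b_ie,\qquad a^i=2v^i-z^i,\qquad m_i=e^{\mathrm T}z^i,\qquad h_i=e^{\mathrm T}a^i .$$

The input constraints become $\sum_{j,l}(P_k)_{jl}(u^j)^{\mathrm T}u^l\le\rho^2$. The objective is $\frac12c^{\mathrm T}(m+h)$, and the other constraints are

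$$h_i\ge|m_i|,\qquad \|a^i\|\le\|z^i\|,\qquad \|a^i-a^j\|\le\|z^i-z^j\|\quad(\{i,j\}\in E). \tag{4}$$

**Lemma 2.1.** *For a single-layer NN, $d_E(\rho)$ is the minimum of $\frac12c^{\mathrm T}(m+h)$ over vectors $u^j$ satisfying the input constraints and $h\in\mathbb R^n$ satisfying*

$$|m_i|\le h_i\le\|z^i\|,\qquad |h_i-h_j|\le\|z^i-z^j\|\quad(\{i,j\}\in E). \tag{5}$$

*Proof.* The constraints (4) imply (5). Conversely, if (5) holds, then $a^i=h_ie$ satisfies (4). $\square$

**Example 2.2.** Take $n\ge2$ identical neurons $\phi(x)$, the input set $|x|\le\rho$, and $c=(-(n-1),1,\dots,1)$. Then $d^*(\rho)=0$. If $E$ is connected, (5) forces $h$ to be constant, and $d_E(\rho)=0$.

If $E$ is disconnected, take $u\perp e$ with $\|u\|=\rho$. Set $h_i=\rho$ on the component of the first neuron and $h_i=0$ elsewhere. This gives $d_E(\rho)\le-\rho/2$. Hence $n-1$ cuts are needed for every $\varepsilon$.

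The case $E=\emptyset$ contradicts the assertion in [1] quoted above. That argument expresses the optimal $u^j$ as linear combinations of $e$ and the $v^i$. It then holds the coefficients fixed while projecting the $v^i$, although they depend on the $v^i$. We use no exactness result from [1, 2].

### 2.4 DeepSDP and strong duality

Use $h=2y-z$ as a variable of the QCQP. For nonnegative multipliers $\gamma,\lambda,\nu,\eta,\mu$, define

$$\Gamma=\sum_k\gamma_kP_k,\qquad \Lambda=\operatorname{diag}(\lambda),\qquad T(\mu)=\sum_{\{i,j\}\in E}\mu_{ij}(e^i-e^j)(e^i-e^j)^{\mathrm T}.$$

With $z=Wx+b$, the Lagrangian separates as $\mathcal L_1(x)+\mathcal L_2(h)$, where

$$\begin{aligned}
\mathcal L_1(x)&=(\tfrac12c+\nu-\eta)^{\mathrm T}z+x^{\mathrm T}\Gamma x-\rho^2\textstyle\sum_k\gamma_k-z^{\mathrm T}(\Lambda+T(\mu))z,\\
\mathcal L_2(h)&=(\tfrac12c-\nu-\eta)^{\mathrm T}h+h^{\mathrm T}(\Lambda+T(\mu))h .
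\end{aligned}$$

**Lemma 2.3.** *The value $d_E(\rho)$ is the supremum of $\inf_x\mathcal L_1+\inf_h\mathcal L_2$ over all nonnegative multipliers.*

*Proof.* This supremum is the value of the dual SDP, namely DeepSDP. With all multipliers positive and $\gamma$ large, the Lagrangian is strictly convex, so the dual is strictly feasible. The primal is feasible, and strong duality follows. $\square$

## 3 A sufficient number of valid cuts

### 3.1 Reduction to a bipartite graph

Let $E_c=\{\{i,j\}\mid c_ic_j<0\}$. The next lemma uses McShane's Lipschitz extension [12].

**Lemma 3.1.** *For a single-layer NN, $d_{E_c}(\rho)=d_{\rm all}(\rho)$.*

*Proof.* Let $(u,h)$ satisfy (5) for $E_c$. Define

$$h'_k=\min\Big\{\|z^k\|,\ \min_{j:\,c_j>0}\big(h_j+\|z^k-z^j\|\big)\Big\}.$$

Every term in this minimum is a 1-Lipschitz function of $z^k$ and is at least $|m_k|$. Thus $(u,h')$ satisfies (5) for all pairs. Moreover, $h'_j\le h_j$ if $c_j>0$, and $h'_i\ge h_i$ if $c_i<0$. The objective therefore does not increase. $\square$

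### 3.2 Sparsification under linear equations

For $q_1,\dots,q_p\in\mathbb R^r$ and $\xi\in\mathbb R^p$, write $Q(\xi)=\sum_t\xi_tq_tq_t^{\mathrm T}$. In the following lemma, $k$ may be much smaller than $p$.

**Lemma 3.2.** *Suppose that $\sum_tq_tq_t^{\mathrm T}\preceq I$, and let $\mathcal H\subseteq\mathbb R^p$ be a subspace of dimension $k\ge1$. Then there is $\xi\in\mathcal H\cap[-1,1]^p$ such that*

$$\|Q(\xi)\|\le8\sqrt{r/k},\qquad \dim\{\zeta\in\mathcal H\mid\zeta_t=0\text{ whenever }\xi_t=-1\}\le3k/4 .$$

*Proof.* By John's theorem [10], $\mathcal H$ has a Euclidean norm satisfying $\|\zeta\|_\infty\le\|\zeta\|_{\mathcal H}\le\sqrt k\,\|\zeta\|_\infty$. Set

$$M(\xi)=\operatorname{diag}\big(Q(\xi),-Q(\xi)\big),\qquad \omega=\sqrt{2/k},\qquad \beta=\frac{4\sqrt{2r}}{\omega k^2}.$$

Over $\xi\in\mathcal H\cap[-1,1]^p$ and $s>\|Q(\xi)\|$, minimize

$$F(\xi,s)=s+\omega^2\operatorname{tr}\big(sI-M(\xi)\big)^{-1}-\beta\|\xi\|_{\mathcal H}^2 .$$

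A minimizer $(\xi,s)$ exists, because $F\to\infty$ when $s-\|Q(\xi)\|$ tends to $0$ or to $\infty$. Comparison with the point $(0,\omega\sqrt{2r})$ gives

$$\|Q(\xi)\|<s\le2\omega\sqrt{2r}+\beta k=8\sqrt{r/k}.$$

Let $R=(sI-M(\xi))^{-1}=\operatorname{diag}(R_+,R_-)$. Stationarity in $s$ gives $\operatorname{tr}R^2=\omega^{-2}$, and hence $\operatorname{tr}R\le\sqrt{2r}/\omega$.

Let $\mathcal F=\{\zeta\in\mathcal H\mid\zeta_t=0\text{ whenever }|\xi_t|=1\}$. We can move from $\xi$ in both directions along any $\zeta\in\mathcal F$. The second-order condition therefore gives

$$\omega^2\|RM(\zeta)R^{1/2}\|_F^2\ge\beta\|\zeta\|_{\mathcal H}^2\qquad(\zeta\in\mathcal F).$$

Thus the linear map $\zeta\mapsto RM(\zeta)R^{1/2}$, from $(\mathcal F,\|\cdot\|_{\mathcal H})$ to matrices with the Frobenius norm, has nuclear norm at least $(\sqrt\beta/\omega)\dim\mathcal F$.

This map is the sum of the rank-one maps $\zeta\mapsto\zeta_tZ_t$, where $Z_t=RM(e^t)R^{1/2}$. Since $|\zeta_t|\le\|\zeta\|_{\mathcal H}$, its nuclear norm is at most $\sum_t\|Z_t\|_F$. Furthermore,

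$$\|Z_t\|_F^2=\sum_\pm(q_t^{\mathrm T}R_\pm^2q_t)(q_t^{\mathrm T}R_\pm q_t)\le\big(q_t^{\mathrm T}(R_+^2+R_-^2)q_t\big)\big(q_t^{\mathrm T}(R_++R_-)q_t\big).$$

The Cauchy–Schwarz inequality and $\sum_tq_tq_t^{\mathrm T}\preceq I$ yield

$$\sum_t\|Z_t\|_F\le\sqrt{\operatorname{tr}R^2\,\operatorname{tr}R}\le(2r)^{1/4}\omega^{-3/2}.$$

It follows that $\dim\mathcal F\le(2r)^{1/4}/\sqrt{\omega\beta}=k/2$.

Finally, let $\mathcal F_\pm=\{\zeta\in\mathcal H\mid\zeta_t=0\text{ whenever }\xi_t=\pm1\}$. As $\mathcal F_+\cap\mathcal F_-=\mathcal F$, their dimensions sum to at most $3k/2$. One of $\xi$ and $-\xi$ therefore has both required properties. $\square$

**Lemma 3.3.** *Let $q_1,\dots,q_p\in\mathbb R^r$ be arbitrary, let $B$ be a linear map on $\mathbb R^p$ of rank at most $\ell$, and let $\delta>0$. For every $\mu\ge0$ there is $\mu'\ge0$ such that*

$$B\mu'=B\mu,\qquad Q(\mu')\preceq\exp(\delta)\,Q(\mu),\qquad |\operatorname{supp}\mu'|\le\ell+3600\,r/\delta^2 .$$

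*Proof.* Discard the coordinates with $\mu_t=0$. Let $k$ be the dimension of $\mathcal H=\{\zeta\mid B(\mu\odot\zeta)=0\}$. Then $|\operatorname{supp}\mu|\le\ell+k$, so we may stop if $k\le k_0:=3600r/\delta^2$.

Otherwise, apply Lemma 3.2 to the vectors $\sqrt{\mu_t}\,Q(\mu)^{-1/2}q_t$, with the inverse taken on the range of $Q(\mu)$. Replace $\mu$ by $\mu\odot(\mathbf 1+\xi)$. This preserves $B\mu$ and nonnegativity. The new $Q(\mu)$ is at most $1+8\sqrt{r/k}$ times the old one, and the new dimension is at most $3k/4$.

Repeat until $k\le k_0$. The product of the factors is at most

$$\exp\Big(8\sqrt{r/k_0}\,\sum_{j\ge0}(3/4)^{j/2}\Big)\le\exp\big(60\sqrt{r/k_0}\big)=\exp(\delta).\qquad\square$$

### 3.3 The upper bound

**Theorem 3.4.** *Consider a single-layer NN with $r=\operatorname{rank}W\ge1$, an input set $\mathcal X_\rho$ and a vector $c$. For every $\varepsilon>0$ there is an $\varepsilon$-sufficient set $E\subseteq E_c$ with*

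$$|E|\le n+r+\frac{900\,r}{\ln^2(1+\varepsilon)} .$$

*There is also a $0$-sufficient set $E\subseteq E_c$ with $|E|\le n+r(r+3)/2$.*

For $\varepsilon\le1$ we have $\ln(1+\varepsilon)\ge\varepsilon\ln2$, so these bounds give the right side of (3).

*Proof.* Fix $d<d_{\rm all}(\rho)$. By Lemmas 2.3 and 3.1, there are multipliers with $\mu$ supported on $E_c$ and $\inf\mathcal L_1+\inf\mathcal L_2\ge d$. Write $T=T(\mu)$. Both quadratics are bounded below. Hence $\mathcal L_2$ has a minimizer $\bar h$, and

$$W^{\mathrm T}TW\preceq W^{\mathrm T}(\Lambda+T)W\preceq\Gamma. \tag{6}$$

Consider the linear map

$$B\mu=\big(T(\mu)\bar h,\ W^{\mathrm T}T(\mu)b,\ b^{\mathrm T}T(\mu)b\big).$$

Its first component is orthogonal to $\mathbf 1$, so its rank is at most $(n-1)+r+1$. The vectors $q_{ij}=W^{\mathrm T}(e^i-e^j)$ lie in an $r$-dimensional space, and $Q(\mu)=W^{\mathrm T}T(\mu)W$.

Put $D=1+\varepsilon$ and apply Lemma 3.3 with $\delta=2\ln D$. We obtain $\mu'$, whose support $E$ has the stated size, such that $T'=T(\mu')$ satisfies

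$$T'\bar h=T\bar h,\qquad W^{\mathrm T}T'b=W^{\mathrm T}Tb,\qquad b^{\mathrm T}T'b=b^{\mathrm T}Tb,\qquad W^{\mathrm T}T'W\preceq D^2\,W^{\mathrm T}TW .$$

Let $\mathcal L_1',\mathcal L_2'$ be the parts of the Lagrangian at radius $\rho/D$, with multipliers $(D^2\gamma,\lambda,\nu,\eta,\mu')$.

The function $\mathcal L_2'$ is convex, and it has the same value and gradient at $\bar h$ as $\mathcal L_2$. Thus $\inf\mathcal L_2'=\inf\mathcal L_2$. The constant and linear terms of $\mathcal L_1'$ and $\mathcal L_1$ agree, so by (6),

$$\begin{aligned}
\mathcal L_1'(x)-\mathcal L_1(x)&=(D^2-1)x^{\mathrm T}\Gamma x-x^{\mathrm T}W^{\mathrm T}(T'-T)Wx\\
&\ge(D^2-1)\,x^{\mathrm T}(\Gamma-W^{\mathrm T}TW)x\ \ge\ 0 .
\end{aligned}$$

Consequently $d_E(\rho/D)\ge d$. There are finitely many graphs, so one $E$ works for a sequence of values $d$ increasing to $d_{\rm all}(\rho)$. This $E$ is $\varepsilon$-sufficient.

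For $\varepsilon=0$, append $W^{\mathrm T}T(\mu)W$ to $B\mu$. The rank is then at most $n+r+r(r+1)/2$. Carathéodory's theorem for cones gives $\mu'\ge0$ with $B\mu'=B\mu$ and at most that many nonzero entries. The rest of the proof applies with $D=1$. $\square$

The loss can also be measured at a fixed radius.

**Corollary 3.5.** *In the setting of Theorem 3.4, some $E\subseteq E_c$ obeying the first size bound satisfies*

$$c^{\mathrm T}f(0)-d_E(\rho)\le(1+\varepsilon)^2\big(c^{\mathrm T}f(0)-d_{\rm all}(\rho)\big).$$

*Proof.* Theorem 3.4 at radius $(1+\varepsilon)\rho$ gives $d_E(\rho)\ge d_{\rm all}((1+\varepsilon)\rho)$. The function $c^{\mathrm T}f(0)-d_{\rm all}(\rho)$ is concave in $\rho^2$, because $\rho^2$ is a right-hand side of the SDP. It vanishes at $\rho=0$, and the claim follows. $\square$

## 4 A necessary number of valid cuts

In Sections 4 and 5, the input set is the ball $\|x\|\le\rho$.

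### 4.1 Two blocks of neurons

Let $V_1=\{1,\dots,N\}$ and $V_2=\{N+1,\dots,2N\}$. Let $\sigma$ equal $-1$ on $V_1$ and $+1$ on $V_2$. Define the orthogonal projections

$$C=I_N-\tfrac1N\mathbf 1\mathbf 1^{\mathrm T},\qquad \Pi=\operatorname{diag}(C,C).$$

For vectors $w^1,\dots,w^{2N}$, write $p^i=\sum_k\Pi_{ik}w^k$. We compare what complete and sparse graphs of cuts imply about $\sigma^{\mathrm T}h$.

**Lemma 4.1.** *If $h_i-h_j\le\|p^i-p^j\|$ for all $i\in V_1$ and $j\in V_2$, then $\sigma^{\mathrm T}h\ge-\big(N\sum_k\|w^k\|^2\big)^{1/2}$.*

*Proof.* The $p^i$ sum to zero on each block. Summing over $V_1\times V_2$ and using the Cauchy–Schwarz inequality, we get

$$-\sigma^{\mathrm T}h=\frac1N\sum_{i,j}(h_i-h_j)\le\Big(\sum_{i,j}\|p^i-p^j\|^2\Big)^{1/2}=\Big(N\sum_k\|p^k\|^2\Big)^{1/2}.$$

Since $\Pi$ is an orthogonal projection, $\sum_k\|p^k\|^2\le\sum_k\|w^k\|^2$. $\square$

**Lemma 4.2.** *Let $1\le\Delta\le N/64$ and $\alpha=\Delta^{-1/2}$. Let $E$ be a graph on $V_1\cup V_2$ with at most $\Delta N/8$ edges between the blocks. Then there are unit vectors $w^k$ and $\theta\in[-1,1]^{2N}$ such that*

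$$|\theta_i-\theta_j|\le\|p^i-p^j\|\quad(\{i,j\}\in E),\qquad \sigma^{\mathrm T}\theta\le-\sqrt2\,N(1+\alpha/10).$$

*Proof.* Call a vertex *heavy* if it has more than $\Delta$ neighbors in the other block, and *light* otherwise. At most $N/4$ vertices are heavy. Let $A\in\{0,1\}^{V_1\times V_2}$ record the edges between the blocks whose ends are both light, and put $\bar A=CAC$.

The row and column sums of $A$ are at most $\Delta$. Hence

$$\bar A_{ij}\ge A_{ij}-2\Delta/N\ge A_{ij}-1/32 .$$

Each row of $CA$ is a difference of two nonnegative vectors of squared norm at most $\Delta$. Thus each row of $\bar A$ has squared norm at most $2\Delta$, and by symmetry so does each column. Define

$$Y=\frac12\begin{bmatrix}C&-\alpha\bar A\\-\alpha\bar A^{\mathrm T}&C\end{bmatrix}.$$

Then $\Pi Y=Y$, the diagonal entries of $YY^{\mathrm T}$ are at most $3/4$, and its off-diagonal block is $-\frac\alpha2\bar A$.

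Choose a diagonal matrix $S$ so that $YY^{\mathrm T}+S$ has unit diagonal. Its entries lie in $[1/4,1]$. Let the $w^k$ have Gram matrix $YY^{\mathrm T}+S$. The $p^i$ then have Gram matrix $YY^{\mathrm T}+\Pi S\Pi$, whose diagonal entries are at least $1-2/N$.

Since $1/N\le\alpha/64$, for $i\in V_1$ and $j\in V_2$ we obtain

$$\|p^i-p^j\|^2\ge2-\frac4N+\alpha\bar A_{ij}\ge2+\alpha\Big(A_{ij}-\frac18\Big).$$

As $\alpha\le1$, this distance is always at least $\sqrt2(1-\alpha/12)$. It is at least $\sqrt2(1+\alpha/6)$ when $A_{ij}=1$. For distinct $i,j$ in the same block, $\|p^i-p^j\|^2\ge S_{ii}+S_{jj}\ge1/2$.

Set $\theta_k=-\sigma_kt_k$, where

$$t_k=\begin{cases}(1+\alpha/6)/\sqrt2&\text{if $k$ is light},\\ (1-\alpha/3)/\sqrt2&\text{if $k$ is heavy}.\end{cases}$$

For an edge between the blocks, $|\theta_i-\theta_j|$ equals $\sqrt2(1+\alpha/6)$ if both ends are light, and is at most $\sqrt2(1-\alpha/12)$ otherwise. Within a block it is at most $\alpha/(2\sqrt2)$. All the required inequalities follow. Finally,

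$$-\sigma^{\mathrm T}\theta=\sum_kt_k\ge\sqrt2\,N\Big(1+\frac\alpha6-\frac\alpha{16}\Big)\ge\sqrt2\,N\Big(1+\frac\alpha{10}\Big).\qquad\square$$

### 4.2 An instance with exact relaxation

**Theorem 4.3.** *Let $10^4\le r\le n$. There are a single-layer NN with $n$ neurons and $\operatorname{rank}W\le r$, and a vector $c$, with the following properties for every $\rho>0$.*

1. *The relaxation with all cuts is exact: $d_{\rm all}(\rho)=d^*(\rho)$.*
2. *For $0\le\varepsilon\le10^{-2}$, every $\varepsilon$-sufficient set has at least $n+10^{-4}r\min\{r,\varepsilon^{-2}\}$ cuts.*

In particular, for $r=n$, exactness on this instance requires more than $10^{-4}n^2$ cuts.

*Proof.* Let $N=2\lfloor r/4\rfloor\ge r/3$, and let $V_3$ consist of the remaining $n-2N$ neurons. The input is $(x_0,x')\in\mathbb R\times\mathbb R^{2N}$, and

$$z_i=Nx_0+(\Pi x')_i\quad(i\in V_1\cup V_2),\qquad z_i=2Nx_0\quad(i\in V_3).$$

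The rank is $2N-1\le r$. Let $c=\sigma$ on $V_1\cup V_2$. If $V_3$ is nonempty, let $c=(-(|V_3|-1),1,\dots,1)$ on $V_3$. Then $c^{\mathrm T}W=0$ and $b=0$. The objective is therefore $\frac12c^{\mathrm T}h$, and $d_E(\rho)=\rho\,d_E(1)$.

*Exactness.* With all cuts, $h$ is constant on $V_3$. Lemma 4.1 with $w^k=u^k$ gives $d_{\rm all}(\rho)\ge-\rho\sqrt N/2$. The NN attains this value when $x_0=0$, $x'=0$ on $V_2$, and $x'=\pm\rho/\sqrt N$ on $V_1$ with equally many signs of each kind.

Now let $E$ be $\varepsilon$-sufficient, so that

$$d_E(1)\ge-(1+\varepsilon)\sqrt N/2. \tag{7}$$

*Cuts inside $V_3$.* Suppose that the graph induced on $V_3$ is disconnected. Let $u^0$ be a unit vector orthogonal to $e$, and let the other $u^k$ vanish. Set $h_i=N$ on the component containing the first neuron of $V_3$, and $h_i=0$ elsewhere.

The vectors $z^i$ for $V_3$ are at distance $N$ from the others, so (5) holds. The objective is at most $-N/2$, contradicting (7). Hence $E$ has at least $n-2N-1$ edges inside $V_3$.

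*Cuts between $V_1$ and $V_2$.* Let $\Delta=\min\{N/64,(12\varepsilon)^{-2}\}$. Then $\Delta\ge48$ and $\varepsilon\le\alpha/12$, where $\alpha=\Delta^{-1/2}$. Suppose that $E$ has at most $\Delta N/8$ edges between these blocks.

Take $w^k\perp e$ and $\theta$ from Lemma 4.2. Put $u^k=w^k$ for $k\ge1$, and let $u^0$ be a unit vector orthogonal to $e$ and to all $w^k$. Set $h=\mathbf 1+\theta$ on $V_1\cup V_2$ and $h=0$ on $V_3$.

Then $m=0$ and $0\le h_i\le2$. Every $z^i$ has norm at least $N$, and the vectors for $V_3$ are at distance at least $N$ from the others. So (5) holds at radius $\sqrt{2N+1}$. Using $\sqrt{1+1/(2N)}\le1+\alpha/256$, we obtain

$$d_E(1)\le-\frac{\sqrt N}{2}\cdot\frac{1+\alpha/10}{1+\alpha/256}<-\frac{\sqrt N}2\Big(1+\frac\alpha{12}\Big),$$

again contradicting (7).

Adding the two counts gives

$$|E|\ge n-2N-1+\Delta N/8\ge n+\Delta N/16 .$$

The result follows from $N\ge r/3$ and $\Delta\ge\min\{r,\varepsilon^{-2}\}/192$. $\square$

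## 5 Two cases that require quadratically many cuts

### 5.1 Several half-spaces

A polytope safety specification set is verified one half-space at a time, and Theorem 3.4 selects cuts separately for each. A common sparse selection need not exist.

**Proposition 5.1.** *For every $\varepsilon\ge0$ and even $n$, there are a single-layer NN with $n$ neurons and a radius $\rho$ such that any set that is $\varepsilon$-sufficient for all $c$ has at least $n^2/4$ cuts.*

*Proof.* Let $N=n/2$, $D=1+\varepsilon$, $\tau=1/(4D^2)$ and $\rho=\sqrt3D\tau$. Define

$$z_k=(4/\tau)x_0+x_k-\sigma_k\qquad(k\in V_1\cup V_2).$$

Fix $i\in V_1$ and $j\in V_2$, and take $c=e^i-e^j$.

Consider a feasible point with all cuts. Since $\|u^i-u^j\|\le\sqrt2\rho<1$, we have $g:=m_i-m_j\ge1$ and $\|z^i-z^j\|^2\le g^2+2\rho^2$. The objective is at least

$$\tfrac12\big(g-\sqrt{g^2+2\rho^2}\big)\ge-\rho^2/2=-3\tau/8 .$$

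Suppose now that $\{i,j\}\notin E$. Let $u^0,u^i,u^j$ have length $\tau$ and be orthogonal to each other and to $e$. Let the other $u^k$ vanish. This input has radius $\rho/D$.

Set $h_i=2-\tau$ and $h=2$ elsewhere on $V_1$. Set $h_j=4$ and $h=4-\tau$ elsewhere on $V_2$. Then (5) holds for every pair except $\{i,j\}$, and the objective is $-\tau/2<-3\tau/8$. Hence a common $\varepsilon$-sufficient set contains all $N^2$ pairs between the blocks. $\square$

### 5.2 Two hidden layers

For two hidden layers, the vectors $z^i$ of the second layer are formed from $e$ and the vectors $v^i$ of the first. The constraints (4) apply to all hidden neurons. As in [2], a cut may join any two of them, even in different layers.

**Theorem 5.2.** *For every $N\ge64$, there are an NN with two hidden layers and $6N+1$ hidden neurons, and a half-space, with the following properties. With all cuts, the relaxation certifies the half-space at every radius. With at most $N^2/512$ cuts, it does not certify it at radius $2\sqrt{2N+1}$.*

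*Proof.* The inputs are $x_0,\dots,x_{2N}$. The first layer consists of $\phi(x_0)$ and $\phi(x_k\pm1)$ for $1\le k\le2N$. We label these neurons $0$ and $k\pm$. Put $w_k=\phi(x_k+1)-\phi(x_k-1)-1$. The second layer has preactivations

$$z_i=4\phi(x_0)+(\Pi w)_i\qquad(i\in V_1\cup V_2).$$

The half-space is $\sigma^{\mathrm T}y\ge-N/\sqrt2$, where $y$ is the output of the second layer. The relaxed objective is $\frac12\sigma^{\mathrm T}h$, with $h$ restricted to that layer.

The Gram vector of $w_k$ is $w^k=(a^{k+}-a^{k-})/2$. The cut between $k+$ and $k-$ says that $\|w^k\|\le1$, whatever the radius. With all cuts, Lemma 4.1 therefore gives $\frac12\sigma^{\mathrm T}h\ge-N/\sqrt2$.

Let $|E|\le N^2/512$. Apply Lemma 4.2 with $\Delta=N/64$ to the cuts within the second layer, taking $w^k\perp e$. Choose orthonormal vectors $g^0,\dots,g^{2N}$ orthogonal to $e$ and to all $w^k$. Set

$$u^k=2g^k,\qquad a^0=0,\qquad a^{k\pm}=e\pm w^k,\qquad a^i=(1+\theta_i)e\quad\text{in the second layer}.$$

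The input has radius $2\sqrt{2N+1}$. The preactivation vectors are $2g^0$ and $2g^k\pm e$ in the first layer, and $4g^0+p^i$ in the second.

The linear constraints in (4) hold. All vectors $a$ have norms and mutual distances at most $2$. All vectors $z$ have norm at least $2$, and any two of them are at distance at least $2$ unless both belong to the second layer. The cuts of $E$ within the second layer hold by Lemma 4.2.

The point is therefore feasible, and its objective is $\frac12\sigma^{\mathrm T}\theta<-N/\sqrt2$. $\square$

## 6 Conclusion

For a single-layer NN and one half-space, $n+O(r\min\{r,\varepsilon^{-2}\})$ valid cuts recover the bound of all cuts up to a factor $1+\varepsilon$ in the radius, for $\varepsilon\le1$. They can be chosen among pairs of neurons whose objective coefficients have opposite signs. For balls, large $r$ and small $\varepsilon$, the count is optimal up to the constant in its second term, even when the full relaxation is exact. No subquadratic count holds for all half-spaces at once, or for two hidden layers.

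Two problems remain open. One is to select the cuts without first solving the full SDP. The other is to decide whether stronger families, such as the doubly nonnegative constraints of [4, 18], admit a similar count.
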